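\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Bounding the artificial phase transition for the hard core gas model
by counting paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominated coupling from the past gives exact samples from the hard core gas
model, and its running time is governed by the clan of descendants of a point.
Huber, McCall, Rozenfeld and Xu bounded the expected size of this clan for
$\lambda R^2 < 8/(3\sqrt 3 + 4\pi) \approx .4504$, where $\lambda$ is the
intensity and $R$ is the range of interaction. Here their bound, with its
scaling in $R$ corrected, is obtained by summing a geometric series. The idea
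is to count only those lines of descent into which no further point can be
inserted. The same argument shows that the expected size is finite for
$\lambda R^2 \leq .471$.
\end{abstract}

\section{Introduction}

The hard core gas model describes random points that keep their distance from
one another. It is a Poisson point process of intensity $\lambda$ on a region
$S \subset \real^2$ of finite area, conditioned to have no two points within
distance $R$. Kendall and M{\o}ller~\cite{km} sample from it exactly by
dominated coupling from the past (dcftp). Their method works well when the
influence of each point soon dies out, and the set of points that this
influence can reach is called the \emph{clan of descendants} (cod).

Comparison with a branching process shows that the cod is finite when
$\lambda R^2 < 1/\pi$; see~\cite{ffg,huber} for arguments of this kind. Huber,
McCall, Rozenfeld and Xu~\cite{hmrx} raised the constant to
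$8/(3\sqrt 3 + 4\pi)$. They follow the union of the disks around the living
members of the cod, and estimate the area gained at a birth and the area lost
at a death. (For the first of these estimates, see also
\cite[Lemma~4]{wellens}.) They then tune a combination of area and number of
points to obtain a supermartingale, and apply optional sampling. For loss
networks on the line, Garcia and Mari\'c~\cite{gm} improved on the branching
comparison in another way, by discarding offspring that are already accounted
for by a grandparent. This leads to a multitype branching process that
remembers two generations.

In this work the opposite choice is made: a direct line of descent is
discarded whenever it can be lengthened by inserting a point. Whether a step
can be lengthened depends only on the births between its two ends, so
different steps are independent and the expected numbers of paths form a
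geometric series. No potential function or martingale is needed, and the only
geometry used is the overlap of two disks.

The Poisson construction of the clan is standard~\cite{ffg}. The term
\emph{link}, and the counting of paths of links through the probability that
a region is empty, come from the theory of causal sets; see for instance
\cite[Appendix~A]{johnston} and~\cite{abp}. The contribution here is to apply
that count to the cod. Other chains can sample the model at higher
intensities: swap moves reach $\lambda R^2 < 2/\pi$~\cite{huber}. That result
does not bound the cod.

Section~\ref{SEC:setup} constructs the cod, Section~\ref{SEC:bounding} states
and proves the bound, and Section~\ref{SEC:conclusion} concludes.

\section{Setting up the clan of descendants}
\label{SEC:setup}

In the birth death chain behind dcftp, points are proposed at rate $\lambda$
per unit area, and each has an exponential lifetime of mean 1. Record a
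proposed point as $v = (x_v,t_v,\ell_v)$, giving its location, birth time and
lifetime. The proposals then form a Poisson process $\Pi$ on
$\real^2 \times (0,\infty) \times (0,\infty)$ with intensity measure
\[
\nu(dx,dt,d\ell) = \lambda \, dx \, dt \, e^{-\ell} \, d\ell.
\]
Add an ancestor $v_0 = (0,0,\ell_{v_0})$ with an independent exponential
lifetime of mean 1.

Write $v \to w$ when $w$ is proposed within range of $v$ while $v$ is alive,
that is,
\[
|x_w - x_v| \leq R \quad \text{and} \quad t_v < t_w < t_v + \ell_v.
\]
A \emph{path} of length $n \geq 0$ is a sequence
$v_0 \to v_1 \to \cdots \to v_n$ with $v_1,\ldots,v_n \in \Pi$. The cod is the
set of endpoints of paths. Confining the proposals to a region $S$ can only
remove paths, so it suffices to work on the whole plane.

Let $N$ be the number of points in the cod, and $\tau$ the number of births
and deaths that affect it. The ancestor contributes a death, and every other
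member contributes a birth and a death. Hence $\tau = 2N - 1$.

Expected numbers of paths are computed with the Mecke formula
\cite[Theorem~4.4]{lp}: for measurable $f \geq 0$,
\[
\mean \sum_{\substack{v_1,\ldots,v_n \in \Pi \\ \text{distinct}}}
  f(v_1,\ldots,v_n,\Pi)
 = \int \mean f(v_1,\ldots,v_n,\Pi \cup \{v_1,\ldots,v_n\})
   \, \nu(dv_1) \cdots \nu(dv_n).
\]

\section{Bounding the size of the clan}
\label{SEC:bounding}

\begin{theorem}
\label{THM:main}
Let $c = 8/(3\sqrt 3 + 4\pi)$. If $\lambda < c/R^2$, then
\[
\mean[\tau] \leq \left[ c - \lambda R^2 \right]^{-1}.
\]
Moreover, $\mean[\tau]$ is finite whenever $\lambda R^2 \leq .471$.
\end{theorem}

Dividing all locations by $R$ shows that the law of $\tau$ depends only on
$\lambda R^2$. The bound in the arXiv version of~\cite{hmrx} is printed as
$[c/R^2 - \lambda]^{-1}$, which is $R^2$ times the one above. The two agree
when $R$ is the unit of length, and Theorem~\ref{THM:main} implies the printed
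bound for all $R \geq 1$. The extra factor cannot be kept for all $R < 1$: at
$R = 1/2$ and $\lambda = 1/10$ the printed bound is less than 1, while
$\tau \geq 1$ always. Theorem~\ref{THM:main} is the form of the statement that
holds in every unit of length.

From now on $R = 1$. Let $B$ be the unit disk, and let $L(r)$ be the area
common to two unit disks whose centers are at distance $r$. Call $v \to w$ a
\emph{link} if there is no $u \in \Pi$ with $v \to u \to w$. The first lemma
bounds $N$ by counting paths of links.

\begin{lemma}
\label{LEM:count}
$\mean[N] \leq \sum_{n \geq 0} m^n$, where
$\displaystyle m = \int_0^\lambda \int_B e^{-sL(|y|)} \, dy \, ds$.
\end{lemma}

\begin{proof}
By the Mecke formula, ignoring lifetimes, the expected number of paths whose
last point is born by time $T$ is at most
$\sum_n (\lambda \pi T)^n/n! < \infty$. So with probability 1, every member of
the cod has a longest path leading to it. Each step of a longest path is a
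link, since otherwise a point could be inserted. It therefore suffices to show
that the expected number of paths made of $n$ links is $m^n$.

Fix $v_0 \to \cdots \to v_n$, and let $y_i \in B$ and $h_i > 0$ be the changes
in location and in birth time at step $i$. A point $u$ satisfies
$v_{i-1} \to u \to v_i$ exactly when it is within distance 1 of both, is born
strictly between their birth times, and is alive when $v_i$ is born. The set
of such $u$ has $\nu$-measure
\[
\lambda L(|y_i|) \int_0^{h_i} e^{-a} \, da = \lambda L(|y_i|) (1 - e^{-h_i}).
\]
These $n$ sets involve disjoint intervals of birth times, and contain none of
the $v_j$. So the chance that all $n$ steps are links is
$\prod_i \exp(-\lambda L(|y_i|)(1 - e^{-h_i}))$.

Now apply the Mecke formula. The only constraints on the lifetimes are
$\ell_{v_{i-1}} > h_i$, and these integrate to $\prod_i e^{-h_i}$. The
remaining integral over the pairs $(y_i,h_i)$ factors as
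\[
\left[ \int_B \int_0^\infty \lambda e^{-h}
   \exp\left(-\lambda L(|y|)(1 - e^{-h})\right) dh \, dy \right]^n,
\]
which is $m^n$ by the substitution $s = \lambda(1 - e^{-h})$.
\end{proof}

What remains is calculus. The second lemma estimates $m$.

\begin{lemma}
\label{LEM:integral}
Let $k = 1.79$. If $\lambda \leq 1/2$, then
$m \leq \pi(1 - e^{-k\lambda})/k$.
\end{lemma}

\begin{proof}
For $0 \leq r \leq 1$, the inequality $\sqrt{1 - a^2} \leq 1 - a^2/2$ gives
\[
L(r) = \pi - 4\int_0^{r/2} \sqrt{1 - a^2} \, da \geq \pi - 2r + \frac{r^3}{12}.
\]
Also $e^{-r^3/24} \leq (1 + r^3/24)^{-1} \leq 1 - r^3/25$. So for $Y$ uniform
on $B$,
\[
\mean\left[e^{-L(|Y|)/2}\right]
 \leq e^{-\pi/2} \int_0^1 2r e^r \left(1 - \frac{r^3}{25}\right) dr
 = e^{-\pi/2} \, \frac{98 - 18e}{25} < e^{-k/2},
\]
the last two numbers being $.4080\ldots$ and $.4086\ldots$. For
$0 < s \leq 1/2$ the function $a \mapsto a^{2s}$ is concave, so Jensen's
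inequality gives $\mean[e^{-sL(|Y|)}] \leq e^{-ks}$. Multiply by $\pi$ and
integrate over $s \in (0,\lambda)$.
\end{proof}

The theorem follows by summing the series.

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Put $M = \pi(1 - e^{-k\lambda})/k$, so that
$\lambda = k^{-1}\ln[\pi/(\pi - kM)]$. Since
$k^{-1}\ln[\pi/(\pi - k)] = .4711\ldots$, we have $M < 1$ for
$\lambda \leq .471$. In this range the two lemmas give
\[
\mean[\tau] = 2\,\mean[N] - 1 \leq \frac{1 + M}{1 - M} < \infty.
\]
It remains to show that $(1 - M)/(1 + M) \geq c - \lambda$. This says that
$g(M) \geq c$, where
\[
g(a) = \frac{1}{k} \ln \frac{\pi}{\pi - ka} + \frac{1 - a}{1 + a},
 \qquad 0 \leq a \leq 1.
\]
The derivative $g'(a) = (\pi - ka)^{-1} - 2(1 + a)^{-2}$ is increasing, and
vanishes at
\[
a_* = \sqrt{(1 + k)^2 + 2\pi - 1} - (1 + k) = .8248\ldots.
\]
Hence $g(M) \geq g(a_*) = .4506\ldots > .4503\ldots = c$.
\end{proof}

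\section{Conclusion}
\label{SEC:conclusion}

Reaching each member of the cod by a longest path reduces the bound on its
size to a geometric series. This recovers the bound of~\cite{hmrx} and moves
the lower bound on the artificial phase transition from $.450$ to $.471$,
still some way from the value near $.625$ suggested by their experiments.
Lemma~\ref{LEM:count} holds with the same proof for any norm in any dimension,
with $B$ the unit ball and $L(|y|)$ replaced by the volume of
$B \cap (B + y)$. Only the numerical estimates are particular to the Euclidean
plane.

\end{document}
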